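\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\bf\Large The Price of Adapting to the Design in\\ Divide and Conquer Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chang, Lin and Wang showed that averaging over qualified data blocks gives the
worst-case learning rate $N^{-2r/(2r+d)}$ for every number $m$ of blocks. For many
input distributions, the undivided data allow a much faster rate. We determine how
much of this gain can survive the division. For homogeneous input distributions, it
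can be kept in full if and only if $m=\mathcal O(m_*)$, where
$m_*=N^{(4r+d)/(4r+2d)}$. Among estimates that retain the worst-case rate, the
smallest possible loss is a factor of exact order $1+m/m_*$. The lower bound allows
arbitrary local learners, combined by any weighted average, weighted median or
weighted vote with locally computed weights. The upper bound is attained by a local
average in which each block sets its bandwidth by counting close pairs of inputs.
Without homogeneity, the loss grows as a power of $m$ from the start.
\\

\noindent{\bf KEY WORDS: Divide and Conquer, Local Average Regression, Adaptation,
Intrinsic Dimension, Lower Bound}
\end{abstract}

\section{Introduction}

When a data set of size $N$ is too large for one machine, it is commonly cut into $m$
blocks of size $n=N/m$. The blocks are processed separately and their answers are
averaged. The basic theoretical question is how large $m$ can be before this costs
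accuracy.

\citet{CLW} studied the question for local average regression (LAR) of an
$r$-H\"older function of $d$ variables. Their baseline is the worst-case rate
$N^{-2r/(2r+d)}$, and they proposed two ways to preserve it. One lets the bandwidth
depend on the data, and is stated for $m\lesssim N^{2r/(2r+d)}$. The other averages
only the \emph{qualified} blocks, those with a sample near the query point, and puts
no restriction on $m$. A main attraction of LAR, however, is that it can do far better
than this baseline. With a data-dependent bandwidth it adapts to the input
distribution, or \emph{design}, and in particular to its intrinsic dimension
\citep{Kpotufe}. One would like to combine the two proposals and obtain the optimal
rate \emph{of the actual design} for every $m$.

Our first aim is to show that this is impossible, and to measure by how much. We
consider all estimates whose sign is determined by a sum of local scores, and designs
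under which balls of equal radius have comparable mass. Put
$m_*=N^{(4r+d)/(4r+2d)}$. We prove that such an estimate, if it has the worst-case
rate, is slower by a factor of order $m/m_*$ than the optimal rate of some design.
Giving up the worst-case rate still leaves a power of $m/m_*$.

Our second aim is to attain this bound. We construct a weighted average of local
averages that has the worst-case rate and is within a factor $\mathcal O(1+m/m_*)$ of
optimal for each such design. Neither bound contains a logarithm. The threshold $m_*$
is the geometric mean of $N^{2r/(2r+d)}$ and $N$, the two ranges in \citet{CLW}. It
is the point at which a block of uniform inputs ceases to contain two points within
one bandwidth of each other.

Sharp limits on $m$ are known for particular local learners, including smoothing
splines \citep{Shang}, kernel ridge regression \citep{Liu} and weighted nearest
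neighbors \citep{Duan}. They do not concern adaptation. \citet{Ryu} obtained rates in
terms of an intrinsic dimension for averaged nearest neighbor rules, with $m$ tuned to
that dimension. Closest in spirit is the work of \citet{Szabo}, who found how many
machines permit adaptation to \emph{smoothness} with minimal communication; see also
\citet{Kal}. Their threshold, like ours, reflects what one machine can detect. They
work in the white noise model, which has no design, and they restrict the number of
bits. We allow real-valued messages and restrict the way they are combined. To our
knowledge, no lower bound of this kind was known for adaptation to the design.

Section~\ref{s2} describes the setting and states the lower bounds. Section~\ref{s3}
gives the algorithm that attains the first of them. Section~\ref{s4} contains the
proofs, and Section~\ref{s5} concludes.

\section{Divide and Conquer Regression with an Unknown Design}\label{s2}

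We first define the class of estimates. We then fix a baseline for each design and
bound the distance to it from below.

\subsection{Additive Estimates}

Let $(X_i,Y_i)$, $i\le N$, be independent samples from a distribution $\rho$ on
$[0,1]^d\times[-1,1]$. They are divided, independently of their values, into blocks
$D_1,\dots,D_m$ of size $n=N/m$. The design $\mu$ is the law of $X$. We assume that
$f_\rho(x)=\E\{Y|X=x\}$ satisfies
\begin{equation}\label{holder}
|f_\rho(x)-f_\rho(x')|\le\|x-x'\|^r
\end{equation}
for a known $r\in(0,1]$. We write $B_t(x)$ for the closed ball of radius $t$ around
$x$, and set $0/0=0$.

We call an estimate $\hat f$ \emph{additive} if there are real measurable functions
$U_1,\dots,U_m$ such that $S(x)=\sum_jU_j(x,D_j)$ satisfies
\begin{equation}\label{additive}
S(x)>0\ \Rightarrow\ \hat f(x)\ge0,\qquad S(x)\le0\ \Rightarrow\ \hat f(x)\le0 .
\end{equation}
The scores $U_j$ may be unbounded, nonlinear in the responses and different for
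different blocks. They may depend on $N,m,r$ and on a shared random seed independent
of the data.

\begin{example}[Weighted averages]\label{ex1}
Let block $j$ compute any function $f_j$ and any weight function $w_j\ge0$ from $D_j$.
Then $\sum_jw_jf_j/\sum_jw_j$ is additive, with $U_j=w_jf_j$. Equal weights give the
plain average, as in Algorithm 1 of \citet{CLW} and in \citet{Zhang}. Weights in
$\{0,1\}$ give their qualified average, here with any qualification rule and any
locally chosen bandwidth. Taking $f_j=\pm1$ gives weighted votes.
\end{example}

\begin{example}[Convex synthesis]
Let block $j$ report a convex function $\ell_{j,x}:\mathbb R\to\mathbb R$, and let
$\hat f(x)$ be the smallest minimizer of $\sum_j\ell_{j,x}$ on $[-1,1]$. This estimate
is additive, with $-U_j$ the right derivative of $\ell_{j,x}$ at $0$. Weighted medians
are a special case.
\end{example}

A design is \emph{$A$-homogeneous} if
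\[
\mu(B_t(x))\le A\,\mu(B_t(x'))\qquad\text{for all }t\ge0\text{ and }
x,x'\in\operatorname{supp}\mu .
\]
We fix $A\ge(4\sqrt d+2)^d$ and denote this class by $\mathcal H_A$. For suitable $A$
it contains any given design with $\mu(B_t(x))\asymp t^s$ on its support for $t\le1$,
such as a density bounded above and below on a compact $s$-dimensional manifold. It
also allows the dimension to vary with the scale, as it does for clustered data.
Below, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and depend
only on $r,d,A$. We use throughout
\[
\alpha=\frac{2r}{2r+d},\qquad h_0=N^{-1/(2r+d)},\qquad
m_*=N^{(4r+d)/(4r+2d)},\qquad G=\max\{1,m/m_*\}.
\]
Thus $h_0^{2r}=N^{-\alpha}$, $G\le\sqrt N$, and
\begin{equation}\label{G}
Nh_0^{2r}=h_0^{-d}\le n^2G^2,\qquad\text{with equality if }G>1 .
\end{equation}

\subsection{Optimal Learning Rate for a Given Design}

Let $\mathcal E(\hat f,\mu)$ be the supremum of $\E\int(\hat f-f_\rho)^2d\mu$ over all
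$\rho$ that have design $\mu$ and satisfy \eqref{holder}. Our baseline is
$R_N(\mu)=\inf_{\hat f}\mathcal E(\hat f,\mu)$, where the infimum is over all
estimates based on the undivided data, with $\mu$ known.

\begin{proposition}\label{prop}
Let $\psi_N(x)=\inf_{t\ge0}\{t^{2r}+1/(N\mu(B_t(x)))\}$. For every design,
$R_N(\mu)\asymp\int\psi_N\,d\mu$. The upper bound is attained by a nearest neighbor
estimate that does not use $\mu$.
\end{proposition}

This is the familiar balance between bias and local sample size
\citep{Gaiffas,Kpotufe,SHZ}. We do not claim it as new, and prove it only because we
need it without logarithms. It gives $R_N(\mu)\asymp N^{-2r/(2r+s)}$ for the
$s$-dimensional designs above. Covering the cube by sets of diameter $t\le1$ shows
that $\int d\mu(x)/\mu(B_t(x))\lesssim t^{-d}$. Taking $t=h_0$ and $t=0$ therefore
gives
\begin{equation}\label{oracle}
R_N(\mu)\lesssim N^{-\alpha}\ \text{ for all }\mu,\qquad
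R_N(\mu)\lesssim\frac{|\operatorname{supp}\mu|}{N}\ \text{ if the support is finite.}
\end{equation}

\subsection{Limits of Additive Estimates}

The \emph{price} of an estimate over a class $\mathcal M$ of designs is
\[
\Pi(\hat f,\mathcal M)=\sup_{\mu\in\mathcal M}\frac{\mathcal E(\hat f,\mu)}{R_N(\mu)}\ge1 .
\]
On undivided data, Proposition~\ref{prop} gives a bounded price over all designs. The
qualified average with the naive kernel and bandwidth $h_0$ has price
$\gtrsim N^{1-\alpha}$ over $\mathcal H_A$ for every $m$, as two equal atoms at
distance $h_0/2$ show. Our main result limits every attempt to improve it.

\begin{theorem}\label{lower}
Let $\kappa=(2r+d)^2/(2rd)$, and let $\hat f$ be additive. If $\beta\ge1$ and
$\mathcal E(\hat f,\mu)\le\beta N^{-\alpha}$ for all $\mu\in\mathcal H_A$, then
\begin{equation}\label{low1}
\Pi(\hat f,\mathcal H_A)\ge c\,\beta^{-\kappa}\,G .
\end{equation}
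Without this assumption,
\begin{equation}\label{low2}
\Pi(\hat f,\mathcal H_A)\ge c\,G^{1/(1+\kappa)} .
\end{equation}
\end{theorem}

For fixed $\beta$ and large $G$, the proof produces a design with
$R_N(\mu)\lesssim N^{-\alpha}/G$ on which the error of $\hat f$ is still of order
$N^{-\alpha}$. On that design the estimate gains nothing over the worst case.

The reason is as follows. A block with no close pair of inputs cannot tell a spread-out
design from a randomly clustered one. We show that a sum of scores of such blocks
responds to $f_\rho$ near $x$ essentially through one linear functional, the same for
both designs. The spread-out design forces this functional to average over a whole
neighborhood of $x$. The clustered design, which has many more samples there, needs it
to concentrate near $x$.

The next theorem explains why some condition on the design is needed.

\begin{theorem}\label{all}
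Let $\mathcal M$ be the class of all designs on $[0,1]^d$. For all $n,m\ge1$,
\[
c\,m^{\alpha/16}\le\inf_{\hat f\ \mathrm{additive}}\Pi(\hat f,\mathcal M)\le C\,m .
\]
\end{theorem}

So an additive estimate can adapt to all designs only if the number of blocks is
bounded, however large the blocks are.

\section{Modified Averaging with Pair Counts}\label{s3}

\citet{CLW} choose their data-dependent bandwidth from the mesh norms, that is, from
the largest gaps in the blocks. We use the smallest gaps. A block has about $n^2$
pairs, so pair counts can measure balls of mass $n^{-2}$, far below the mass $n^{-1}$
of a typical gap. The statistic is the correlation integral of \citet{GP}, and its
discrete form is the collision count of \citet{GR}. When $m>m_*$, close pairs may be
too rare for most blocks to see one. We then give extra weight to the blocks that do.

\begin{algorithm}[ht]\caption{Averaging with pair counts}\label{alg}
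\begin{algorithmic}
\STATE {\bf Initialization}: $N$ samples and a number $m$ of blocks with $n=N/m\ge3$.
Put $h_1=h_0G^{-1/(2r)}$.
\STATE {\bf Output}: The estimate $\bar f$.
\STATE {\bf Division}: Form $D_1,\dots,D_m$. In each block, call the first
$\lceil n/2\rceil$ inputs the pilot, and let $D_j'$ hold the remaining samples.
\STATE {\bf Pair counting}: Let $\hat F_j(t)$ be the fraction of pairs in the $j$th
pilot that are at distance at most $t$. Put
\[
\hat h_j=\min\bigl\{h_0,\ \inf\{t>0:Nt^{2r}\hat F_j(t)\ge G\}\bigr\}.
\]
\STATE {\bf Local processing}: Let $K_j(t)=I_{\{t\le\hat h_j\}}$. If
$\hat F_j(h_0)>0$, multiply $K_j(t)$ by $G$ for $t\le h_1$. Compute
\[
w_j(x)=\sum_{D_j'}K_j(\|x-X_i\|),\qquad
f_j(x)=\frac1{w_j(x)}\sum_{D_j'}K_j(\|x-X_i\|)Y_i .
\]
\STATE {\bf Synthesization}: Return $\bar f=\sum_jw_jf_j/\sum_jw_j$.
\end{algorithmic}
\end{algorithm}

The output is a LAR estimate, and it is additive by Example~\ref{ex1}. Unqualified
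blocks receive weight zero. The blocks exchange nothing before the last step, and $A$
is not used.

\begin{theorem}\label{upper}
Let $\bar f$ be given by Algorithm~\ref{alg}. For every $\mu\in\mathcal H_A$,
\[
\mathcal E(\bar f,\mu)\le C\min\{N^{-\alpha},\ G\,R_N(\mu)\}.
\]
\end{theorem}

Theorems~\ref{lower} and~\ref{upper} match. For $n\ge3$ and any fixed, sufficiently
large $\beta$, they give
\[
\inf\Bigl\{\Pi(\hat f,\mathcal H_A):\ \hat f\text{ additive},\
\sup_{\mu\in\mathcal H_A}\mathcal E(\hat f,\mu)\le\beta N^{-\frac{2r}{2r+d}}\Bigr\}
\ \asymp\ 1+\frac{m}{N^{(4r+d)/(4r+2d)}},
\]
with constants that also depend on $\beta$. With or without the constraint, a bounded
price is attainable exactly when $m=\mathcal O(m_*)$. For example, if $r=1$ and $d=5$,
then $\bar f$ has the rate $N^{-2/(2+s)}$ on designs of unknown dimension $s$ with up
to $N^{9/14}$ blocks, whereas $N^{2r/(2r+d)}=N^{2/7}$.

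\section{Proofs}\label{s4}

All lower bounds use responses in $\{-1,1\}$. Consider two vectors of independent
signs with means $y_i,y_i'\in[-\frac12,\frac12]$. The $\chi^2$ divergence of the $i$th
coordinates is at most $\frac43(y_i-y_i')^2$. By Pinsker's inequality, the total
variation distance of the vectors satisfies
\begin{equation}\label{tv}
\mathrm{TV}\le\Bigl(\sum_i(y_i-y_i')^2\Bigr)^{1/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop}}

Let $d_k(x)$ be the distance from $x$ to its $k$th nearest input, with ties broken by
index. Average the $k$ nearest responses, where $k$ minimizes $d_k(x)^{2r}+1/k$. Given
the inputs, this minimum bounds the mean squared error at $x$. If $Z$ inputs fall in
$B_t(x)$, the minimum is at most $t^{2r}+C/(1+Z)$. Since
$\E\{1/(1+Z)\}\le1/(N\mu(B_t(x)))$, the upper bound follows.

For the lower bound, let $\ell(x)=\inf\{t>0:Nt^{2r}\mu(B_t(x))\ge1\}$. Then
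$N^{-1/(2r)}\le\ell\le\sqrt d$ and $\psi_N\le2\ell^{2r}$. Inclusion of balls shows that
$\ell$ is $1$-Lipschitz. Choose a maximal family of disjoint balls
$B_{\ell_i/20}(x_i)$ with $x_i\in[0,1]^d$ and $\ell_i=\ell(x_i)$. By maximality and the
Lipschitz property, the balls $B_{\ell_i/4}(x_i)$ cover the cube, and hence
\[
\int\psi_N\,d\mu\lesssim\sum_i\ell_i^{2r}\mu(B_{\ell_i/4}(x_i)).
\]
If two of the balls $B_{\ell_i/2}(x_i)$ meet, their radii differ by a factor of at most
$3$. By a volume count, each meets a bounded number of others. They therefore split
into a bounded number of families of disjoint balls. Keep the family that contributes
most to the last sum, and put $g_i(x)=(\ell_i/2-\|x-x_i\|)_+^r/(4\sqrt d)$. Every
function $\sum_i\pm g_i$ satisfies \eqref{holder} and is bounded by $1/4$. By
\eqref{tv} and the definition of $\ell_i$, changing one sign changes the law of the
data by at most $2(N\int g_i^2d\mu)^{1/2}\le1/2$ in total variation. Assouad's lemma
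\citep[Chapter 2]{Tsybakov} gives
$R_N(\mu)\gtrsim\sum_i\int g_i^2d\mu\gtrsim\int\psi_Nd\mu$. \hfill$\square$

\subsection{Two Lemmas on Sums of Scores}

In this subsection all designs are supported in a fixed finite set. Fix a subset $Q$
of it and a sum $S=\sum_jU_j(D_j)$. The \emph{skeleton} of a block is what remains
after erasing the responses at its inputs in $Q$. Fix a set of skeletons, called
\emph{simple}, each having exactly one input in $Q$, and a probability $\nu$ on this
set. We call a block simple if its skeleton is simple.

A \emph{$(k,\eta)$-environment} is a random element $\omega$ that specifies a design
$\mu_\omega$ and the regression function outside $Q$, subject to two conditions.
\begin{itemize}
\item[(A)] We have $N\mu_\omega(Q)=k$. Given $\omega$, a block is simple with
probability $k'/m$, where $k'\in[(1-\eta)k,k]$ is not random.
\item[(B)] Let $\nu_\omega$ be the law of a skeleton given $\omega$ and given that it is
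simple. Then $\E\nu_\omega=\nu$, and $\Var\{\nu_\omega(\phi)\}\le\eta\,\nu(\phi^2)$ for
every function $\phi$.
\end{itemize}
Given $\omega$, the samples are independent. We write $\PP_g$ for the joint law of
$\omega$ and the data when the regression function on $Q$ is $g$.

For a simple skeleton $\xi$, let $z=z(\xi)$ be its input in $Q$. The score $U_j$ is an
affine function of the erased sign; let $u=u(j,\xi)$ be its slope. Let $\bar\nu$ be the
law of $(j,\xi)$ when $j$ is uniform and $\xi\sim\nu$ independently. For $0<p<1$ define
\[
\tau_p=\inf\{t\ge0:\bar\nu(|u|>t)\le p\},\qquad v_p=\bar\nu(u^2\wedge\tau_p^2),\qquad
a_p(g)=\bar\nu\bigl(g(z)\,u\,I_{\{|u|\le\tau_p\}}\bigr).
\]
The linear functional $a_p$ does not depend on the environment. The first lemma says
that $\PP_g\{S>0\}$ is nearly monotone in $a_p(g)$. Separating large coefficients from
small ones and using anti-concentration is a device familiar from the study of linear
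threshold functions \citep{Servedio}.

\begin{lemma}\label{compare}
There is an absolute constant $C_0$ with the following property. Consider a
$(k,\eta)$-environment, and suppose that $0<\eps\le1/2$, $\theta>0$ and
\[
\max\{\theta,\ k\theta^2p,\ \eta/p,\ 1/(kp)\}\le\eps^4 .
\]
If $|g|,|g'|\le\theta$ and $a_p(g)\le a_p(g')+\eps\sqrt{v_p/k}$, then
$\PP_g\{S>0\}\le\PP_{g'}\{S>0\}+C_0\eps$.
\end{lemma}

\begin{proof}
Write $\tau,v,a$ for $\tau_p,v_p,a_p$. For a function $\phi(j,\xi)$, let $\Sigma(\phi)$
be its sum over the simple blocks. Given $\omega$, this sum has mean
$k'\nu_\omega(m^{-1}\sum_j\phi(j,\cdot))$ and variance at most
$k'\nu_\omega(m^{-1}\sum_j\phi(j,\cdot)^2)$. So (B) and Jensen's inequality give
\begin{equation}\label{sigma}
\E\Sigma(\phi)=k'\bar\nu(\phi),\qquad \Var\,\Sigma(\phi)\le(k+k^2\eta)\,\bar\nu(\phi^2).
\end{equation}
Let $\mathcal G$ be generated by $\omega$ and all skeletons, whose joint law does not
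depend on $g$. Given $\mathcal G$, the erased responses are independent signs.

\emph{Step 1: large slopes carry little information.} Call an input in $Q$
\emph{light} if its block is simple and has $|u|\le\tau$. This is determined by
$\mathcal G$. The expected number of other inputs in $Q$ is at most
$k-k'+k'p\le2kp$. Let $S^\circ$ be the value of $S$ when the responses have means given
by $g$ at the light inputs and by $g'$ at the other inputs in $Q$. Applying \eqref{tv}
given $\mathcal G$, we get
\begin{equation}\label{step1}
|\PP_g\{S>0\}-\PP\{S^\circ>0\}|\le2\theta\sqrt{2kp}\le3\eps^2 .
\end{equation}
If $\tau=0$, the light responses do not affect $S$ and the proof is complete. Otherwise
$\bar\nu(|u|\ge\tau)\ge p$, so $v\ge p\tau^2$. Hence $s:=\eps\sqrt{kv}\ge\tau$.

\emph{Step 2: small slopes act as a shift.} Given $\mathcal G$, couple each light
response $Y$, independently, with a sign $Y'$ of mean $g'(z)$ so that they differ with
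probability at most $\theta$. Let $\Delta=\sum_{\rm light}u\,(Y'-Y)$. Then
$S^\circ+\Delta$ has the law of $S$ under $\PP_{g'}$. Moreover,
\[
\E\{\Delta|\mathcal G\}=\Sigma\bigl((g'-g)(z)\,uI_{\{|u|\le\tau\}}\bigr),\qquad
\Var\{\Delta|\mathcal G\}\le4\theta\,\Sigma(u^2\wedge\tau^2).
\]
By \eqref{sigma}, $\E\Delta=k'(a(g')-a(g))\ge-s$ and
$\Var\,\Delta\le4\theta kv+4\theta^2(k+k^2\eta)v\le12\eps^4kv$. Thus
\begin{equation}\label{step2}
\PP\{\Delta\le-2s\}\le12\eps^2 .
\end{equation}

\emph{Step 3: the sum is rarely near zero.} Let $V=\Sigma(u^2\wedge\tau^2)$. By
\eqref{sigma}, $\E V\ge kv/2$ and $\Var\,V\le(k+k^2\eta)\tau^2v\le2\eps^4k^2v^2$. So
$V\ge kv/4$ except with probability $32\eps^4$. Write
$\mathcal Q(Z,\lambda)=\sup_y\PP\{y\le Z\le y+\lambda\}$. The Kolmogorov--Rogozin
inequality \citep[Chapter III]{Petrov} states that, for independent $Z_j$ and
$0<\lambda_j\le\lambda$,
\[
\mathcal Q\Bigl(\sum_jZ_j,\lambda\Bigr)\le
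C'\lambda\Bigl(\sum_j\lambda_j^2\{1-\mathcal Q(Z_j,\lambda_j)\}\Bigr)^{-1/2}
\]
with $C'$ absolute. Condition on $\mathcal G$ and on the responses in the blocks that
are not simple. Then $S^\circ$ is a constant plus the sum of the independent terms
$Z_j=uY$ of the simple blocks with $u\ne0$. Take $\lambda=2s$ and
$\lambda_j=|u|\wedge\tau$, so that $\mathcal Q(Z_j,\lambda_j)\le3/4$. We obtain
\begin{equation}\label{step3}
\PP\{0<S^\circ\le2s\}\le8C'\eps+32\eps^4 .
\end{equation}
If $S^\circ>2s$ and $\Delta>-2s$, then $S^\circ+\Delta>0$. The lemma now follows from
\eqref{step1}--\eqref{step3}.
\end{proof}

The truncation level in Lemma~\ref{compare} has to suit the environment, and no single
level suits two environments with very different $k$. We therefore pass through a
chain of them.

\begin{lemma}\label{chain}
Let $|Q|=J\ge2$ and $x\in Q$, and suppose that $z$ is uniform on $Q$ under $\nu$. Let
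$q\ge1$ be an integer, and let $\eps>0$ satisfy $C_0\eps\le1/2$ and
$(1+2\eps)^q\le3/2$. For $i=0,\dots,q$ consider a $(\gamma^ik_0,\eta)$-environment, all
with the same $\nu$, where $\gamma\ge1$. Suppose that $0<3\theta'\le\theta$ and
\begin{equation}\label{cond}
\max\{\theta,\ k_0\theta^2/J,\ \eta\gamma^qJ,\ \gamma J/k_0\}\le\eps^4 .
\end{equation}
Take independent fair signs $\sigma$ and $(\sigma_z)_{z\in Q}$, independent of
$\omega$. Let $g\equiv\theta\sigma$ in the environments $i<q$, and
$g(z)=\theta'(2\sigma_z+\sigma)$ in environment $q$. Let $e_i$ be the probability, in
environment $i$, that exactly one of $S>0$ and $g(x)>0$ holds. Then
$e_0+\dots+e_q\ge1/8$.
\end{lemma}

\begin{proof}
Put $k_i=\gamma^ik_0$ and $p_i=\gamma^{-i}/J$, and write $\tau_i,v_i,a_i$ for the
quantities at level $p_i$. By \eqref{cond}, Lemma~\ref{compare} applies in environment
$i<q$ with $p=p_{i+1}$, and in environment $q$ with $p=p_q$.

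We may assume that $e_i<1/8$ for all $i<q$. In these environments
$\PP_\theta\{S>0\}-\PP_{-\theta}\{S>0\}>3/4$. Lemma~\ref{compare} then forces
$2\theta a_{i+1}(1)>\eps\sqrt{v_{i+1}/k_i}$. Since $k_ip_i\theta^2\le\eps^4$,
\begin{equation}\label{spread}
\sqrt{p_iv_{i+1}}<2\eps\,a_{i+1}(1),\qquad 0\le i<q .
\end{equation}
Let $I_x$ be the indicator of $\{x\}$. By the Cauchy--Schwarz inequality,
$|a_1(I_x)|\le\sqrt{v_1/J}=\sqrt{p_0v_1}$. In the same way, for $|\phi|\le1$ and
$1\le i<q$,
\[
|a_{i+1}(\phi)-a_i(\phi)|\le\bar\nu\bigl(|u|I_{\{\tau_i<|u|\le\tau_{i+1}\}}\bigr)
\le\sqrt{p_iv_{i+1}} .
\]
Apply this to $\phi=1$ and $\phi=I_x$, and use \eqref{spread}. The ratios
$b_i=|a_i(I_x)|/a_i(1)$ satisfy $b_1\le2\eps$ and $b_{i+1}\le(1+2\eps)b_i+2\eps$. Hence
$1+b_q\le(1+2\eps)^q\le3/2$, which gives $a_q(2I_x-1)\le0$.

In environment $q$, fix the signs $\sigma_z$ with $z\ne x$. Let $g_+$ and $g_-$
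correspond to $(\sigma_x,\sigma)=(1,-1)$ and $(-1,1)$. Then $g_\pm(x)=\pm\theta'$ and
$g_+-g_-=2\theta'(2I_x-1)$, so $a_q(g_+)\le a_q(g_-)$. Lemma~\ref{compare} yields
$\PP_{g_+}\{S\le0\}+\PP_{g_-}\{S>0\}\ge1/2$. Each of the two sign patterns has
probability $1/4$, so $e_q\ge1/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\emph{Parameters.} Let $q=\lceil1/\alpha\rceil$ and fix $\eps$ as in
Lemma~\ref{chain}. We may assume that $\beta^{1/\alpha}\le c_1G$ for a small constant
$c_1<1$. Otherwise \eqref{low1} follows from $\Pi\ge1$ and $\kappa\ge1/\alpha$. In
particular $G>1$ and $\beta\le c_1^\alpha N^{\alpha/2}$. Let $h$ be the smallest integer
power of $2$, and then $J$ the smallest power of $2^d$, such that
\[
\theta:=h^r/4\ge(16q\beta N^{-\alpha})^{1/2},\qquad J\ge Nh^{2r+d}/\eps^4 .
\]
Then $h\ge h_0$, $h^{2r}\asymp\beta N^{-\alpha}$ and
$J\asymp Nh^{2r+d}\asymp\beta^{1/\alpha}$. For small $c_1$ we have $h<1$,
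$\theta\le\eps^4$ and $J\le G$. Let $\gamma\ge1$ be the largest power of $2^d$ with
$\gamma^q\le G/J$, and put
\[
L=h^{-d}\gamma^{-q},\qquad\eta=n^2/L,\qquad k_0=Nh^d .
\]
We check \eqref{cond}. The choice of $J$ gives $k_0\theta^2/J\le\eps^4$. By \eqref{G},
$n^2h^d=(h/h_0)^d/G^2\le\eps^4J/G^2$, so
$\eta\gamma^qJ=n^2h^d\gamma^{2q}J\le\eps^4$. In particular $L>n^2$. Finally,
$\gamma\le G^{1/q}\le N^{\alpha/2}$ gives
$\gamma J/k_0\lesssim\gamma h^{2r}\lesssim c_1^\alpha$, so $\gamma J/k_0\le\eps^4$ for
small $c_1$.

\emph{Designs.} Partition the cube into $L$ equal dyadic cubes, called regions. Each
consists of $\gamma^q$ dyadic cubes of side $h$, called cells. In each cell take the
concentric cube of side $h/2$ and cut it into $J$ cubes of side $h'=hJ^{-1/d}/2$. We
call their centers atoms. In \emph{model $i$}, for $0\le i\le q$, cut every region into
$\gamma^i$ equal dyadic cubes and select one of them uniformly, independently over the
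regions. The design is uniform on the atoms in the selected cubes.

For such a design, all half-open dyadic cubes of a given side that have positive mass
have the same mass. Given $0<t\le\sqrt d$, take the dyadic side in
$(t/(2\sqrt d),t/\sqrt d]$. A ball of radius $t$ around a support point contains one
such cube and meets at most $(4\sqrt d+2)^d$ of them. Hence the design belongs to
$\mathcal H_A$.

\emph{Regression functions.} Attach independent fair signs $\sigma_Q$ to the cells and
$\sigma_z$ to the atoms, and let $\theta'=(h')^r/12\le\theta/3$. At an atom $z$ of the
cell $Q$, put
\begin{equation}\label{prior}
f_\rho(z)=\theta\sigma_Q\ \text{ in the models }i<q,\qquad
f_\rho(z)=\theta'(2\sigma_z+\sigma_Q)\ \text{ in model }q .
\end{equation}
Distinct atoms are at least $h'$ apart, and atoms of distinct cells at least $h/2$
apart. So \eqref{holder} holds on the atoms. It extends to the cube by the formula
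$\min_z\{f_\rho(z)+\|x-z\|^r\}$, truncated to $[-1,1]$.

\emph{Environments.} Fix an atom $x$, and identify its cell $Q$ with its $J$ atoms.
Condition model $i$ on $x$ being in the support. This fixes the selection in the region
of $x$ and affects nothing else. Let $\omega$ consist of the other selections and the
signs outside $Q$. Call a skeleton simple if one input is in $Q$ and its $n$ inputs lie
in $n$ different regions. We have $N\mu_\omega(Q)=\gamma^ik_0$, and every region has
mass $1/L$. A block is therefore simple with probability
$n\mu_\omega(Q)\prod_{l=1}^{n-1}(1-l/L)$, and (A) holds.

In a simple block, the input in $Q$ and its position are uniform. The list $\mathbf l$
of the regions of the other inputs is uniform among the admissible lists, whatever
$\omega$ is. After averaging over the selection and the signs in one of these regions,
a sample from it is uniform on all its atoms and has an independent fair response.
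Distinct regions are independent. Hence $\nu=\E\nu_\omega$ is the same in all models.

Furthermore, $\nu_\omega(\phi)$ is the average over $\mathbf l$ of
$Z_{\mathbf l}=\nu_\omega(\phi\,|\,\mathbf l)$. If two lists share no region, their
variables are independent. Each list shares a region with at most a fraction
$(n-1)^2/(L-1)\le\eta$ of the lists. For those pairs, bound the covariance by
$(\E Z_{\mathbf l}^2+\E Z_{\mathbf l'}^2)/2$. The average of $\E Z_{\mathbf l}^2$ is at
most $\nu(\phi^2)$, so (B) holds.

\emph{Errors.} Apply Lemma~\ref{chain} to $S(x)$, for each atom $x$ and each value of
the random seed. Let $\bar e_i$ be the average of $e_i$ over both, so that
$\sum_i\bar e_i\ge1/8$. By \eqref{additive}, the event defining $e_i$ implies
$|\hat f(x)-f_\rho(x)|\ge|f_\rho(x)|$. In each model, all atoms are equally likely to
be in the support, and they then have equal mass. So the mean of
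$\int(\hat f-f_\rho)^2d\mu$ is at least $\theta^2\bar e_i$ in model $i<q$, and at least
$(\theta')^2\bar e_q$ in model $q$.

The assumption on $\hat f$ gives $\bar e_i\le\beta N^{-\alpha}/\theta^2\le1/(16q)$ for
$i<q$. Therefore $\bar e_q\ge1/16$. Every design of model $q$ has $LJ$ atoms, and
$\gamma^q\asymp G/J$. By \eqref{oracle}, one of these designs satisfies
\[
\mathcal E(\hat f,\mu)\ge\frac{(\theta')^2}{16}\gtrsim h^{2r}J^{-2r/d},\qquad
R_N(\mu)\lesssim\frac{LJ}N\asymp\frac{J^2}{GNh^d}\asymp\frac{Jh^{2r}}G .
\]
The ratio is $\gtrsim GJ^{-(2r+d)/d}\asymp G\beta^{-\kappa}$, which proves
\eqref{low1}.

Finally, let $\Pi=\Pi(\hat f,\mathcal H_A)<\infty$. By \eqref{oracle}, the assumption
holds with $\beta=C\Pi$. So $\Pi\gtrsim\Pi^{-\kappa}G$, which is \eqref{low2}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{all}}

The estimate of Proposition~\ref{prop}, applied to $D_1$ alone, is additive. Since
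$\psi_n\le m\psi_N$, it gives the upper bound.

Let $\hat f$ be additive with price $\Pi$. We may assume that $m$ is large and
$\Pi\le m^{\alpha/16}$. Take $q=1$, $\eps$ as in Lemma~\ref{chain}, and
$\gamma=m^{\alpha/4}$. For a large constant $C_1$, let $h$ and $J$ be the smallest
powers of $2$ and $2^d$, respectively, with
\[
\theta:=h^r/4\ge(C_1\Pi m^{-\alpha/2})^{1/2},\qquad J\ge\sqrt m\,h^{2r+d}/\eps^4 .
\]
Then $J\asymp\sqrt m\,h^{2r+d}\asymp\Pi^{1/\alpha}$. Define the cells, the atoms,
$\theta'$ and the functions \eqref{prior} as before. Also set $f_\rho(0)=0$, which
respects \eqref{holder} because the atoms are at least $h/4$ from the origin. For
$i=0,1$, let $\mu_i$ spread the mass $\pi_i=\gamma^i\sqrt m/N$ uniformly over all atoms
and put the rest at the origin.

Given an atom $x$ in a cell $Q$, call a skeleton simple if one input is in $Q$ and all
others are at the origin. Then $\nu_\omega$ depends on neither $\omega$ nor $i$. So (A)
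and (B) hold with $k=\gamma^ik_0$, where $k_0=\sqrt m\,h^d$, and with
$\eta=n\pi_1=\gamma/\sqrt m$. We have $k_0\theta^2/J\le\eps^4$. Since $\alpha\le2/3$,
the quantities
\[
\theta,\qquad\eta\gamma J\lesssim m^{\alpha/2-1/2+1/16},\qquad
\gamma J/k_0\lesssim\Pi m^{-\alpha/4}
\]
tend to zero as $m\to\infty$, uniformly in $n$. Thus \eqref{cond} holds, and
$\bar e_0+\bar e_1\ge1/8$ as before.

Apply Proposition~\ref{prop} with $t=0$ at the origin and $t=m^{-1/(4r+2d)}$ elsewhere.
This gives $R_N(\mu_0)\le C\pi_0m^{-\alpha/2}$, with $C$ independent of $C_1$. Since
$\pi_0\theta^2\bar e_0\le\Pi R_N(\mu_0)$, a large $C_1$ ensures $\bar e_0\le1/16$. Hence
$\bar e_1\ge1/16$. By \eqref{oracle}, $R_N(\mu_1)\lesssim Jh^{-d}/N$, and so
\[
\Pi\gtrsim\frac{\pi_1h^{2r}J^{-2r/d}}{Jh^{-d}/N}\asymp\gamma J^{-2r/d}
\asymp\gamma\,\Pi^{-(2r+d)/d}\ge\gamma\,\Pi^{-3}.
\]
Therefore $\Pi\gtrsim\gamma^{1/4}=m^{\alpha/16}$. \hfill$\square$

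\subsection{Proof of Theorem~\ref{upper}}

\emph{Pair counts.} Let $F(t)=\PP\{\|X-X'\|\le t\}$ for independent $X,X'\sim\mu$.
Homogeneity gives $\mu(B_t(x))\asymp F(t)$ on the support. For a grid of cubes $Q$ of
diameter $t$, the inequality $2\mu(Q)\mu(Q')\le\mu(Q)^2+\mu(Q')^2$ gives
\[
\sum_Q\mu(Q)^2\le F(t)\le F(2t)\lesssim\sum_Q\mu(Q)^2 .
\]
Hence $F(2t)\lesssim F(t)$, and $F(t)\gtrsim t^d$ for $t\le1$. Put
$\Phi(t)=Nt^{2r}F(t)$ and $h_*=\min\{h_0,\inf\{t:\Phi(t)\ge1\}\}$. The last two bounds
and right continuity give $\Phi(h_*)\asymp1$. Considering $t\ge h_*$ and $t\le h_*$
separately, we see that $\psi_N\gtrsim h_*^{2r}$ on the support. By
Proposition~\ref{prop}, it suffices to prove, for each $x$ in the support, that
\begin{equation}\label{goal}
\E(\bar f(x)-f_\rho(x))^2\lesssim\min\{h_0^{2r},Gh_*^{2r}\}.
\end{equation}

The $U$-statistic $\hat F_j(t)$ has mean $F(t)$, and
$\int\mu(B_t(y))^2d\mu(y)\lesssim F(t)^2$. Therefore
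\begin{equation}\label{ustat}
\Var\,\hat F_j(t)\lesssim F(t)/n^2+F(t)^2/n ,
\end{equation}
and the same holds for the left limits in $t$. The first and second moment methods give
\[
\PP\{\hat F_j(h_0)>0\}\asymp\zeta:=\min\{1,n^2F(h_0)\}.
\]
There is also a constant $c_2>0$ such that
\begin{equation}\label{tail}
\PP\{\hat F_j(t)\le c_2F(t)\}\lesssim(n^2F(t))^{-2}.
\end{equation}
This is trivial if $n<16$ or $n^2F(t)<1$. Otherwise take four disjoint groups in the
pilot, each of a quarter of its size, rounded down. The statistic $\hat F_j(t)$ is at
least a constant times the pair fraction of each group. By \eqref{ustat}, each of these
four independent fractions is at most $F(t)/2$ with probability
$\lesssim(n^2F(t))^{-1}+n^{-1}\lesssim(n^2F(t))^{-1/2}$. This proves \eqref{tail}.

\emph{The bandwidths are not too large.} We claim that for $H>0$,
\begin{equation}\label{band}
\E\,\Phi(\hat h_j\wedge H)\lesssim\Lambda:=G+NH^{2r}/n^2 .
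\end{equation}
For $y\ge1$ let $t_y=\frac12\inf\{t:\Phi(t)\ge y\Lambda\}$, so that
$\Phi(t_y)\ge cy\Lambda$. If $\Phi(\hat h_j\wedge H)\ge y\Lambda$, then $t_y<H$ and
$t_y<\hat h_j$. The first inequality gives $n^2F(t_y)\ge cy$. The second gives
$Nt_y^{2r}\hat F_j(t_y)<G\le\Lambda$, and hence $\hat F_j(t_y)\le F(t_y)/(cy)$. For
large $y$, \eqref{tail} bounds the probability of this event by $Cy^{-2}$. Integrating
over $y$ proves \eqref{band}.

\emph{Error decomposition.} For a sample in $D_j'$ write $K_{ji}=K_j(\|x-X_i\|)$, and
put
\[
W=\sum_{j,i}K_{ji},\qquad V=\sum_{j,i}K_{ji}^2\le GW,\qquad
T=\sum_{j,i}K_{ji}\|x-X_i\|^{2r}\le h_0^{2r}W .
\]
The squared error at $x$ is always at most $4$. Given all inputs, and if $W>0$, its
mean is at most $V/W^2+T/W$, by \eqref{holder} and Jensen's inequality.

To bound $W$ from below, we will call a block \emph{good} when its pilot satisfies a
condition that has some probability $\pi$. Let $Z$ count the inputs in $B_t(x)$ that
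belong to the sets $D_j'$ of good blocks. Then $\E Z\asymp N\pi F(t)$ and
$\Var\,Z\le\E Z+(\E Z)^2(1-\pi)/(m\pi)$. Thus
\begin{equation}\label{count}
\PP\{Z<\E Z/2\}\lesssim\frac1{N\pi F(t)}+\frac{1-\pi}{m\pi}.
\end{equation}

\emph{Case 1: $h_*\le h_1$.} By \eqref{G},
$n^2F(h_*)\gtrsim n^2/(Nh_1^{2r})\ge1/G$, so $\zeta\gtrsim1/G$. For a small constant
$\delta$, let $t=\inf\{s\ge0:F(s)\ge\delta F(h_*)\}\le h_*$. Call block $j$ good if
$\hat F_j(h_0)>0$ and $\hat h_j\ge t$.

If $\hat h_j<t$, the fraction of pilot pairs at distance less than $t$ is at least
$1/(Nh_*^{2r})\ge cF(h_*)$. The mean of this fraction is at most $\delta F(h_*)$. By
Markov's inequality and by a union bound over pairs,
$\PP\{\hat h_j<t\}\lesssim\delta\min\{1,n^2F(h_*)\}\le\delta\zeta$. So
$\pi\gtrsim\zeta$ if $\delta$ is small enough. Chebyshev's inequality and
\eqref{ustat}, applied to the same fraction and to $\hat F_j(h_*)$, also give
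\[
1-\pi\lesssim\frac1{n^2F(h_*)}+\frac1n\lesssim\frac1{nF(h_*)}\asymp mh_*^{2r}.
\]
Every input counted by $Z$ has weight $G$. By \eqref{count},
$W\gtrsim G\zeta h_*^{-2r}$ outside an event of probability
$\lesssim h_*^{2r}/\zeta\lesssim Gh_*^{2r}$. Outside that event,
\[
V/W^2\le G/W\lesssim Gh_*^{2r},\qquad T/W\lesssim Th_*^{2r}/(G\zeta).
\]
Conditioning on the pilots, we have
$\E T\lesssim\E\,\Phi(\hat h_j)+G\,\E\,\Phi(\hat h_j\wedge h_1)$. If $\zeta<1$, the right
side is at most $2Nh_0^{2r}F(h_0)\le2\zeta G^2$ by \eqref{G}. If $\zeta=1$, it is
$\lesssim G^2$ by \eqref{G} and \eqref{band} with $H=h_0$ and $H=h_1$. So
$\E T\lesssim\zeta G^2$ in both cases. The total error is
$\lesssim Gh_*^{2r}\le h_0^{2r}$, which proves \eqref{goal}.

\emph{Case 2: $h_*>h_1$.} Now $G>1$, so \eqref{G} gives $N/n^2=G^2h_0^{-2r}$ and
$\zeta\gtrsim n^2h_0^d=G^{-2}$. Let $t=\inf\{s\ge0:n^2F(s)\ge\zeta\}\le h_0$. Call a
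block good if its pilot has no pair at distance less than $t$. A union bound gives
$\pi\ge1/2$, and good blocks have $\hat h_j\ge t$. By \eqref{count} and
$m\ge N/n^2\ge h_0^{-2r}$, we have $W\ge Z\gtrsim\zeta G^2h_0^{-2r}$ outside an event of
probability $\lesssim h_0^{2r}$.

If $\zeta=1$, then $V/W^2\le G/W\lesssim h_0^{2r}$ outside that event. If $\zeta<1$,
then
\[
\E V\lesssim NF(h_0)(1+G^2\zeta)\lesssim(\zeta G^2)^2h_0^{-2r},
\]
so $V/W^2$ again contributes $\lesssim h_0^{2r}$. Also $T/W\le h_0^{2r}$. The total
error is $\lesssim h_0^{2r}\le Gh_*^{2r}$, which proves \eqref{goal}. \hfill$\square$

\section{Conclusion}\label{s5}

Qualified averaging removes every restriction on the number of blocks as long as the
target is the worst-case rate. If the target is the optimal rate of the design at hand,
a restriction returns. For homogeneous designs it is
$m\lesssim N^{(4r+d)/(4r+2d)}$, whatever local learners and local weights are used.
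Beyond that point, the best estimates that retain the worst-case rate pay a price
linear in $m$.

Three remarks delimit the results. First, the lower bounds concern the synthesis step
and do not count bits. They do not cover procedures in which the blocks first agree on
a bandwidth, as in Algorithm 2 of \citet{CLW}, or in which the center ranks the blocks
by their distances to the query, as in the selective rule of \citet{Ryu}. They show
that some step outside the additive class is necessary when $m\gg m_*$. Second, the
hard designs depend on $N$ and have different dimensions at different scales. If the
dimension is known to be the same at all scales, a block can extrapolate, and larger
$m$ may be possible. Third, we have not found the exact exponent in \eqref{low2} or in
Theorem~\ref{all}. In both cases only the threshold for a bounded price is sharp.

\end{document}
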